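# On the Limits of Observer-Based Output Feedback: The Separation Principle Is an Optimal Approximation Algorithm for Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods for partially observed linear systems can search over all dynamic controllers, or only over the two gains of an observer-based controller. For the first choice (`dLQR`), Duan, Cao, Zheng and Zhao showed that there is at most one observable stationary point: the classical separation design followed by a change of controller coordinates. We determine what is lost without this change of coordinates. The separation design alone is within a factor $\kappa$ of optimal, where $\kappa$ is an explicit function of the initial second moments. Our main result is that, unless P = NP, no polynomial-time algorithm approximates the best observer-based controller within any smaller constant factor. This holds for every fixed isotropic initial distribution with $\kappa>1$, although one additional scalar gain then gives a closed-form solution. For independent standard initializations of plant and observer, the threshold is exactly 2. We also show that $n$ decoupled integrators already produce $2^n$ local minima and a strongly NP-hard problem.

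## I. Introduction

Reinforcement learning improves a parameterized policy using the cost that it incurs, so its guarantees depend on the parameterization. Linear quadratic control is the usual test case for this dependence. With state feedback, the cost of the linear quadratic regulator (LQR) is gradient dominated. Policy gradient methods then reach the optimum in time polynomial in the natural problem parameters [1].

With output feedback, the policy needs memory. For general full-order controllers, minimal stationary points of the linear quadratic Gaussian (LQG) cost are globally optimal [2], and so are all local minima [3]. Duan, Cao, Zheng and Zhao [4], [5] studied the deterministic counterpart, `dLQR`, in which the plant and the controller start from random states. They proved that an observable stationary point, if it exists, is unique. It is obtained by designing a feedback gain and an observer gain separately and then applying a particular similarity transformation.

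It is natural to ask whether this theory survives when one tunes only the two gains, so that the controller remains a Luenberger observer. The sensitivity of observer-based regulators to their initialization is a classical topic [6]. For LQG, the two-gain parameterization has non-unique stationary points and lacks gradient dominance [7]. The closest work is [8], which studies exactly the two-gain version of `dLQR`, called `OD-LQR`. It shows that the separation design is generally not stationary and characterizes stationary points by coupled Sylvester equations. It also exhibits a suboptimal saddle point and proves a local gradient dominance property.

Joint tuning can therefore improve on separation. To our knowledge, neither the worst-case size of this improvement nor the complexity of finding it has been determined. Hardness results for static output feedback [9], [10] do not settle these questions. They concern stabilization, which is easy for observer-based controllers.

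This paper answers both questions.

1. We show that the approximation threshold of `OD-LQR` equals a mismatch factor $\kappa$ of the initial distribution. Separation achieves the factor $\kappa$, and achieving any smaller constant is NP-hard. The same number is the exact worst-case loss from omitting the similarity transformation of [4].
2. We show that `OD-LQR` can have $2^n$ local minima when $A=B=C=I_n$, all of them minimal controllers. Their values can encode the cuts of a graph. This excludes a global guarantee of the type in [1] unless P = NP.

Section II states the two problems, and Section III bounds the cost of separation. Section IV presents the matching hardness result, Section V treats local minima, and Section VI concludes. Proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}(Y)=\min_{\|v\|=1}\|Yv\|$. A matrix is *stable* if its spectral radius is below one. Polynomials are identified with their coefficient vectors. For a polynomial or a matrix of polynomials, $\|\cdot\|_1$ is the sum of the absolute values of all coefficients. This norm is submultiplicative.

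## II. Problem Statement

### A. Linear Quadratic Control with Dynamic Output Feedback

The plant and a full-order controller $\mathsf K=(A_{\mathsf K},B_{\mathsf K},C_{\mathsf K})$ are

$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t, & y_t&=Cx_t,\\
\xi_{t+1}&=A_{\mathsf K}\xi_t+B_{\mathsf K}y_t, & u_t&=C_{\mathsf K}\xi_t,
\end{aligned}
$$

with $x_t,\xi_t\in\mathbb R^n$. The initial state $(x_0,\xi_0)$ has a fixed second-moment matrix $X$, with $n\times n$ blocks $X_{11},X_{12},X_{12}^{\mathsf T},X_{22}$. The controller is *stabilizing* if the closed-loop matrix is stable. Its cost is then

$$
J(\mathsf K)=\mathbb E\sum_{t\ge0}\big(x_t^{\mathsf T}Qx_t+u_t^{\mathsf T}Ru_t\big)=\operatorname{Tr}(P_{\mathsf K}X),
$$

where $P_{\mathsf K}\succeq0$ solves the closed-loop Lyapunov equation. In particular, the cost is linear and monotone in $X$. We work under the hypotheses of [4, Theorem 2].

**Assumption 1.** We have $Q\succeq0$, $R\succ0$ and $X\succ0$, and $C$ has full row rank. The pair $(A,B)$ is controllable. The pairs $(C,A)$ and $(Q^{1/2},A)$ are observable.

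**Problem 1 (`dLQR`).** Minimize $J(\mathsf K)$ over stabilizing controllers. Denote the infimum by $J^\star$.

For invertible $T$, the similarity transformation is

$$
\mathscr T_T(\mathsf K)=(TA_{\mathsf K}T^{-1},\,TB_{\mathsf K},\,C_{\mathsf K}T^{-1}).
$$

Using $\mathscr T_T(\mathsf K)$ is equivalent to starting $\mathsf K$ at $T^{-1}\xi_0$.

### B. The `OD-LQR` Problem

A feedback gain $K$ and an observer gain $L$ define the controller $\mathsf K(K,L)$ given by

$$
\xi_{t+1}=A\xi_t+Bu_t+L(y_t-C\xi_t),\qquad u_t=-K\xi_t .
$$

With $\tilde x_t=x_t-\xi_t$, the closed loop is

$$
\tilde x_{t+1}=(A-LC)\tilde x_t,\qquad \xi_{t+1}=(A-BK)\xi_t+LC\tilde x_t. \tag{1}
$$

We abbreviate $J(\mathsf K(K,L))$ to $J(K,L)$.

**Problem 2 (`OD-LQR` [8]).** Minimize $J(K,L)$ over gains for which $A-BK$ and $A-LC$ are stable. Denote the infimum by $J^\star_{\rm ob}$.

In complexity statements the data are rational and encoded in binary. An algorithm *achieves factor $\alpha$* if it returns rational stabilizing gains with $J(K,L)\le\alpha J^\star_{\rm ob}$.

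## III. Cost of the Separation Design

Put $H=X_{12}X_{22}^{-1}$ and $\Delta=X_{11}-HX_{12}^{\mathsf T}$. The second moment of $x_0-Z\xi_0$ is

$$
E(Z)=\Delta+(Z-H)X_{22}(Z-H)^{\mathsf T}. \tag{2}
$$

Thus $H\xi_0$ is the best linear estimate of $x_0$, whereas the observer starts from $\xi_0$. We compare the two through the *mismatch factor*

$$
\kappa(X)=\lambda_{\max}\big(\Delta^{-1}E(I)\big)\ge1 .
$$

It equals one exactly when $H=I$.

Let $\hat P$ and $\hat\Sigma$ be the positive definite solutions of

$$
\begin{aligned}
\hat P&=Q+A^{\mathsf T}\hat PA-A^{\mathsf T}\hat PB\hat R^{-1}B^{\mathsf T}\hat PA,\qquad \hat R=R+B^{\mathsf T}\hat PB,\\
\hat\Sigma&=\Delta+A\hat\Sigma A^{\mathsf T}-A\hat\Sigma C^{\mathsf T}(C\hat\Sigma C^{\mathsf T})^{-1}C\hat\Sigma A^{\mathsf T}.
\end{aligned}
$$

The *separation design* is

$$
K^\star=\hat R^{-1}B^{\mathsf T}\hat PA,\qquad L^\star=A\hat\Sigma C^{\mathsf T}(C\hat\Sigma C^{\mathsf T})^{-1}.
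$$

Under Assumption 1, both solutions exist and are unique, and both gains are stabilizing. This is classical for $\hat P$, and it is [5, Proposition 3] for $\hat\Sigma$.

**Proposition 1.** *Under Assumption 1, with $W=K^{\star\mathsf T}\hat RK^\star$,*

$$
J^\star=\operatorname{Tr}(\hat PX_{11})+\operatorname{Tr}(W\hat\Sigma). \tag{3}
$$

*The cost of $\mathscr T_T(\mathsf K(K^\star,L^\star))$ tends to $J^\star$ as $T^{-1}\to H$, and equals $J^\star$ at $T=H^{-1}$ when $H$ is invertible. Moreover,*

$$
J^\star\le J^\star_{\rm ob}\le J(K^\star,L^\star)\le\kappa(X)\,J^\star. \tag{4}
$$

The controller with $T=H^{-1}$ is the one identified in [4], [5]. The proof is a routine completion of squares, a device also used for the lower bound in [8]. We include it because (4) is the benchmark for our hardness result.

**Example 1.** In [4, Example 1], the data are $A=1.1$, $B=C=R=1$, $Q=5$, $X_{11}=X_{22}=1$ and $X_{12}=1/4$. Here $\kappa=8/5$, $J^\star\approx11.91$ and $J(K^\star,L^\star)\approx15.44$. □

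## IV. Hardness of Improving on Separation

### A. The approximation threshold

We call the initial distribution *isotropic* if $X=X_0\otimes I_n$ for a $2\times2$ matrix $X_0\succ0$. In this case $\kappa(X)=\kappa(X_0)$ and $H$ is a multiple of the identity. By Proposition 1, the separation design and one scalar gain then solve Problem 1 (in the limit, if $H=0$).

Our main result says that $J^\star_{\rm ob}$ can lie near either end of the interval in (4), and that it is NP-hard to tell which. We reduce from the NP-complete problem PARTITION [11]: given positive integers $a_1,\dots,a_k$, $k\ge2$, with even sum $2b$, decide whether some subset of them has sum $b$.

**Theorem 1.** *Fix a rational $2\times2$ matrix $X_0\succ0$ with $\kappa=\kappa(X_0)>1$, and fix $\epsilon>0$. From a PARTITION instance one can construct, in polynomial time, data satisfying Assumption 1 with $X=X_0\otimes I_n$ such that*

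- *if a partition exists, then $J^\star_{\rm ob}\le(1+\epsilon)J^\star$;*
- *if none exists, then $J^\star_{\rm ob}\ge(\kappa-\epsilon)J^\star$.*

*The plant is stable and has four outputs, $Q\succ0$, and $K^\star$ is injective. Unless P = NP, no polynomial-time algorithm achieves a constant factor smaller than $\kappa$ for Problem 2 on instances with these properties.*

Since $K^\star$ is injective, the optimal controller of Proposition 1 is observable whenever $H\neq0$. The hard instances thus lie in the regime where the unique observable stationary point of [4] exists.

The two cases of the theorem also have consequences that need no complexity assumption. The first shows that joint tuning can improve on separation by a factor arbitrarily close to $\kappa$. (Its cost on these plants is computed at the end of Appendix D.) The second shows that the similarity transformation can improve on *every* observer-based controller by such a factor.

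**Example 2.** If $x_0$ and $\xi_0$ are independent standard Gaussian vectors, the threshold is 2. For the matrix $X_0$ of Example 1, it is $8/5$. If $x_0$ is standard Gaussian and $\xi_0$ is $x_0$ plus independent centered noise of covariance $\varsigma I$, the threshold is $1+\varsigma$. In particular, when $X$ is part of the input, no constant factor is achievable in polynomial time unless P = NP. □

### B. The hard plants

Scaling $X_0$ scales all costs equally, so we may assume

$$
X_0=\begin{bmatrix}1+h^2s&hs\\hs&s\end{bmatrix},\qquad s>0,\qquad \kappa=1+s(1-h)^2 .
$$

The plant has two delay lines of length $N$. The initial contents of the first line reach a regulated state one at a time. The controller should cancel $h$ times their estimates. However, the line also carries a large measured transient, which must be cancelled in full. The two tasks can be reconciled by reconstructing the transient from the second line. This requires a $2\times2$ polynomial determinant to vanish identically, which is possible exactly when a partition exists.

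Define

$$
a(z)=\prod_{i=1}^k(1+a_iz),\qquad p_0(z)=1+bz,\qquad \mu=a(1),
$$

and let $\beta=2k+1$, $\nu=3k+2$ and $\mathcal V=\operatorname{span}\{z^2,\dots,z^k\}$. Superscripts 1 and 2 will index the two components of a pair. For $w\in\mathbb R^2$ and $v\in\mathcal V^2$, put

$$
g(w,v)=\begin{bmatrix}z\,(p_0w^1+z^\beta a\,w^2+\mu v^1)\\ w^1+z^\beta(p_0w^2+\mu v^2)\end{bmatrix}.
$$

This is linear in $(w,v)$ and has degree at most $\nu$. Since $\mu\ge1+2b$,

$$
\|g(w,v)\|_1\le2\mu(\|w\|_1+\|v\|_1). \tag{5}
$$

Choose an integer

$$
N\ge\max\{3k+3,\ \kappa^2/s,\ 2+2|1-h|,\ 2\operatorname{Tr}X_0\}, \tag{6}
$$

and set

$$
\Gamma=2\mu N^2,\quad \Lambda=4^N\Gamma^5(2k\mu)^{2k},\quad M=\Lambda^{N+1},\quad \eta=M^{-15(N+1)} .
$$

A delay line is a copy of $\mathcal P=\mathbb R[z]/(z^N)\cong\mathbb R^N$, and multiplication by $z$ is its shift. Let $[\phi]$ denote the coefficient of $z^{N-1}$ in $\phi\in\mathcal P$. Let $\mathcal D$ be the ring automorphism $(\mathcal D\phi)(z)=\phi(z/\Lambda)$, applied componentwise to pairs.

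The state is $x=(w,\zeta,q)\in\mathbb R^2\times\mathcal P^2\times\mathbb R$, so $n=2N+3$. The input is $u=(v,\omega,f)\in\mathcal V^2\times\mathbb R\times\mathbb R^n$. The data are defined by

$$
\begin{aligned}
A_0x+B_0u&=\big(0,\ z\zeta+M\mathcal Dg(w,v),\ [\zeta^1]+\omega\big),\\
Ax+Bu&=A_0x+B_0u+\eta(x+f),\\
Cx&=(w,[\zeta^2],q),\\
x^{\mathsf T}Qx+u^{\mathsf T}Ru&=q^2+\|v\|^2+\|f\|^2+\eta(\|x\|^2+\omega^2).
\end{aligned}\tag{7}
$$

The terms containing $\eta$ only ensure the nondegeneracy properties in Theorem 1.

**Proposition 2.** *Let $c=1+h^2s+2s+\kappa$. For the data (7) and $X=X_0\otimes I_n$:*

*(a) $N\le J^\star\le N+c$.*

*(b) If a partition exists, then $J^\star_{\rm ob}\le N+c$.*

*(c) If none exists, then $J^\star_{\rm ob}\ge\kappa N-8\kappa\sqrt{(\kappa-1)kN}$.*

Two ideas in this construction have precedents. Reading a subset sum from a coefficient of a polynomial with prescribed roots is used, for example, in [12]. Obtaining a gap from the fact that a nonzero polynomial of low degree cannot vanish too much is in the spirit of [13]. Here it implies that, without a partition, the transient fills all but $O(k)$ dimensions of the state space, however large $N$ is.

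## V. Structure of Local Minima

The numbers in (7) have polynomially many bits, but they are exponentially large or small. Guarantees such as those of [1] depend polynomially on the magnitudes of the data, so Theorem 1 does not exclude them. We exclude them with a second family.

For $n\ge2$, take

$$
A=B=C=I_n,\quad R=\operatorname{diag}(r_1,\dots,r_n),\quad r_i=\frac14+\frac i{4n},\quad Q=(I-R)^2. \tag{8}
$$

Given $\Phi\in\mathbb R^{n\times n}$ with $\|\Phi\|_F\le n$, let

$$
H=(I-R)^{-1}\Phi,\qquad s=(10n)^{-12},\qquad X=\begin{bmatrix}I+sHH^{\mathsf T}&sH\\sH^{\mathsf T}&sI\end{bmatrix}. \tag{9}
$$

These data satisfy Assumption 1. For $S\subseteq\{1,\dots,n\}$, let $\mathcal A_S$ be the affine space of matrices $K$ such that

- $K_{ii}=1-r_i$ for $i\in S$, and $K_{ii}=1$ for $i\notin S$;
- $K_{ij}=0$ for $i\ne j$, except that the entries with $i\in S$, $j\notin S$ are free.

Let $\varphi(S)$ be the squared Frobenius distance from $\Phi$ to $\mathcal A_S$.

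**Theorem 2.** *For the data (8)–(9), Problem 2 has $2^n$ distinct local minimizers $(K_S,L_S)$, indexed by the subsets $S$, and at least one of them is a global minimizer. All $K_S$ and $L_S$ are invertible, so these controllers are controllable and observable. Their costs satisfy*

$$
\varphi(S)-\frac12\le\frac{J(K_S,L_S)-J^\star}{s}\le\varphi(S). \tag{10}
$$

*If $\Phi=I-R$, exactly $2^n-1$ of these local minimizers are suboptimal.*

The spaces $\mathcal A_S$ describe different observer-based realizations of one transfer function. It is well known that such realizations correspond to invariant subspaces of the closed loop [14], [15]; compare also the non-uniqueness in [7]. The additional point here is that the dependence of the cost on the realization, found in [4], turns the choice among them into a cut problem.

**Corollary 1.** *For the data (8)–(9), it is NP-hard to find stabilizing gains with $J(K,L)\le J^\star_{\rm ob}+s/4$, even when all numerators and denominators in the data are polynomially bounded in $n$.*

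In this family $\frac14I\preceq Q,R\preceq I$ and $\frac s2I\preceq X\preceq2I$. The pair $(I-R,I)$ is stabilizing and has cost $O(n)$. Hence, unless P = NP, no algorithm solves Problem 2 in time polynomial in the input length, the norms of the data, the norms of $Q^{-1},R^{-1},X^{-1}$, the initial cost, and the inverse accuracy.

## VI. Conclusion

The similarity transformation in the stationary point of `dLQR` is essential both for performance and for tractability. Without it, the optimal cost can rise by a factor arbitrarily close to $\kappa$, and no efficient algorithm has a better constant worst-case factor than separation unless P = NP. Uniqueness of the observable stationary point gives way to exponentially many local minima.

The tight threshold uses data of exponential magnitude, while our hardness result for polynomially bounded data has only an inverse-polynomial gap. Whether the threshold remains $\kappa$ for polynomially bounded data is open.

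## Appendix

### A. Useful lemmas

The Mahler measure $\mathsf M$ of a polynomial is multiplicative and satisfies $\mathsf M(\phi)\le\|\phi\|_1\le2^{\deg\phi}\mathsf M(\phi)$ [16]. Hence, for nonzero polynomials,

$$
\|\phi\psi\|_1\ge2^{-\deg\phi-\deg\psi}\|\phi\|_1\|\psi\|_1. \tag{11}
$$

**Lemma 1.** *Suppose that no partition exists. Let $v,v'\in\mathcal V^2$ with $\mu\|v\|_1\le\Gamma$. Let $G$ have columns $g((1,0),v)$ and $g((0,1),v')$. Then, in $\mathbb R[z]$,*

$$
\|\det G\|_1\ge(2k\mu)^{-2k}/\Gamma .
$$

*Proof.* Put $p=p_0+\mu v^1$, $p'=p_0+\mu v'^2$, $\alpha=\mu v'^1$ and $\gamma=\mu v^2$. Then

$$
G=\begin{bmatrix}zp&z(z^\beta a+\alpha)\\1+z^\beta\gamma&z^\beta p'\end{bmatrix},\qquad
\frac{\det G}{z}=-\alpha+z^\beta(pp'-a-\alpha\gamma)-z^{2\beta}a\gamma .
$$

Since $\beta>2k$, the three terms involve disjoint sets of powers of $z$. Therefore

$$
\|pp'-a\|_1\le\|pp'-a-\alpha\gamma\|_1+\Gamma\|\alpha\|_1\le\Gamma\|\det G\|_1 .
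$$

Suppose that $\|pp'-a\|_1<(2k\mu)^{-2k}$. Consider the monic polynomials

$$
\bar p=z^kp(1/z),\qquad \bar p'=z^kp'(1/z),\qquad \bar a=z^{2k}a(1/z)=z^k\prod_i(z+a_i).
$$

Around each distinct root of $\bar a$, draw the circle of radius $1/(2k)$. The roots are integers, so the enclosed disks are disjoint. On these circles $|\bar a|\ge(2k)^{-2k}$ and $|z|\le\mu$, so $|\bar p\bar p'-\bar a|<(2k)^{-2k}$.

By Rouché's theorem, the $2k$ roots of $\bar p\bar p'$ can be matched with those of $\bar a$, with multiplicity, at distances below $1/(2k)$. The $k$ roots of $\bar p$ sum to $-b$. Their partners have an integer sum within $1/2$ of $-b$, so that sum equals $-b$. This gives a partition, a contradiction. ∎

**Lemma 2.** *Let $R$ be as in (8) and let $\varepsilon>0$. If $\|K\|\le3n$ and $\|(K-I+R)(K-I)\|_F\le\varepsilon$, then $K$ is within Frobenius distance $1100\,n^{5/2}\varepsilon$ of some $\mathcal A_S$.*

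*Proof.* Put $Y=I-K$, so that $\|(Y-R)Y\|_F\le\varepsilon$. Let $\mathcal U$ be spanned by the left singular vectors of $Y$ whose singular values exceed $8\varepsilon$. Let $\Pi$ be the orthogonal projector onto $\mathcal U$.

A unit vector $u\in\mathcal U$ equals $Yu'$ for some $\|u'\|\le1/(8\varepsilon)$. Thus $\|(Y-R)u\|\le1/8$, and $R\succeq I/4$ gives $\|Yu\|\ge1/8$. By the minimax principle, the largest $\dim\mathcal U$ singular values of $Y$ are at least $1/8$. Hence $\Pi=YY'$ for some $\|Y'\|\le8$. With $\varepsilon_1=8\sqrt n\,\varepsilon$, we obtain

$$
\|(Y-R)\Pi\|_F\le\varepsilon_1,\qquad \|(I-\Pi)Y\|_F\le\varepsilon_1. \tag{12}
$$

It follows that $\|(I-\Pi)R\Pi\|_F\le2\varepsilon_1$, and so $\|R\Pi-\Pi R\|_F\le4\varepsilon_1$. Since $|r_i-r_j|\ge1/(4n)$ for $i\neq j$, the off-diagonal part of $\Pi$ has Frobenius norm at most $16n\varepsilon_1$. Also,

$$
\min\{\Pi_{ii},1-\Pi_{ii}\}^2\le\Pi_{ii}(1-\Pi_{ii})=\sum_{j\ne i}\Pi_{ij}^2 .
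$$

Let $\Pi_S$ be the coordinate projector for $S=\{i:\Pi_{ii}\ge1/2\}$. Then $\|\Pi-\Pi_S\|_F\le23n\varepsilon_1$.

Both $\|Y\|$ and $\|Y-R\|$ are at most $4n$. So (12) holds with $\Pi_S$ in place of $\Pi$ and $93n^2\varepsilon_1$ in place of $\varepsilon_1$. The space $\mathcal A_S$ is defined by the entrywise conditions $(Y-R)\Pi_S=0$ and $(I-\Pi_S)Y=0$. The distance is therefore at most $93\sqrt2\,n^2\varepsilon_1\le1100\,n^{5/2}\varepsilon$. ∎

### B. Proof of Proposition 1

Completing the square with $\hat P$ and summing over time gives, for every stabilizing controller,

$$
J(\mathsf K)=\operatorname{Tr}(\hat PX_{11})+\sum_{t\ge0}\mathbb E\big\|\hat R^{1/2}(u_t+K^\star x_t)\big\|^2. \tag{13}
$$

Let $F$ be the closed-loop matrix and let $\Sigma=X+F\Sigma F^{\mathsf T}\succ0$ be the accumulated second moment. Put $Z=\Sigma_{12}\Sigma_{22}^{-1}$ and $\Xi=[I,-Z]\Sigma[I,-Z]^{\mathsf T}$. Since $\Xi$ is a Schur complement,

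$$
[U,U']\Sigma[U,U']^{\mathsf T}\succeq U\Xi U^{\mathsf T}\quad\text{for all }U,U'. \tag{14}
$$

The first block of $[I,-Z]F$ is $A_L=A-LC$, where $L=ZB_{\mathsf K}$. By (2) and (14),

$$
\Xi\succeq\Delta+A_L\Xi A_L^{\mathsf T},
$$

so $A_L$ is stable. The equation for $\hat\Sigma$ gives

$$
\Delta+A_L\hat\Sigma A_L^{\mathsf T}=\hat\Sigma+(L-L^\star)C\hat\Sigma C^{\mathsf T}(L-L^\star)^{\mathsf T}\succeq\hat\Sigma .
$$

Thus $\Xi-\hat\Sigma\succeq A_L(\Xi-\hat\Sigma)A_L^{\mathsf T}$, and iterating yields $\Xi\succeq\hat\Sigma$. By (14), the sum in (13) is at least $\operatorname{Tr}(W\hat\Sigma)$. This proves the lower bound in (3).

Next define the linear, monotone map

$$
\mathcal G(E)=\sum_{t\ge0}(A-L^\star C)^tE\big((A-L^\star C)^{\mathsf T}\big)^t ,
$$

which satisfies $\mathcal G(\Delta)=\hat\Sigma$. By (1) and (13),

$$
J\big(\mathscr T_T(\mathsf K(K^\star,L^\star))\big)=\operatorname{Tr}(\hat PX_{11})+\operatorname{Tr}\big(W\mathcal G(E(T^{-1}))\big). \tag{15}
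$$

Since $E(H)=\Delta$, letting $T^{-1}\to H$ proves (3) and the claims about $T$. Taking $T=I$ and using $E(I)\preceq\kappa(X)\Delta$ proves (4). ∎

### C. Proof of Proposition 2

Let $e_q$ be the unit vector of the coordinate $q$. For $1\le t\le N$, let $\chi_t=(0,(z^{N-t},0),0)$. These vectors are orthonormal and lie in $\ker C$. We have $A_0^j\chi_t=\chi_{t-j}$ for $j<t$, and $A_0^t\chi_t=e_q$. Since $A=A_0+\eta I$,

$$
CA^j\chi_t=0\quad(0\le j<t),\qquad e_q^{\mathsf T}A^t\chi_t=1. \tag{16}
$$

From the initial state $(\chi_t,0)$, every controller therefore applies zero input before time $t$ and incurs $q_t^2=1$. Since $X\succeq\operatorname{diag}(I,0)$, we get $J^\star\ge N$.

**Upper bounds in (a) and (b).** Write $\xi=(\hat w,\hat\zeta,\hat q)$ and $\tilde x=(\tilde w,\tilde\zeta,\tilde q)$. The innovation $y-C\xi$ contains $\tilde w$. We first evaluate two controllers with $\eta$ replaced by zero, and then restore $\eta$.

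*The controller for (a).* Take

$$
v=0,\qquad f=0,\qquad \omega=-[\hat\zeta^1],\qquad L(y-C\xi)=(0,M\mathcal Dg(\tilde w,0),0).
$$

Then $\tilde\zeta_{t+1}=z\tilde\zeta_t$ and $q_{t+1}=[\tilde\zeta_t^1]$. If this observer is started at $h\xi_0$, the initial error has second moment $I$. The cost is then $\mathbb Eq_0^2+N=N+1+h^2s\le N+c-1$.

*The controller for (b).* A partition splits the factors of $a$ into two products $p,p'\in p_0+\mathcal V$, with $pp'=a$ and $\|p\|_1,\|p'\|_1\le\mu$. Since $p(0)=1$, the polynomial $p$ is invertible in $\mathcal P$. Put $\pi=\mathcal D(zp)$, so that $\|\pi\|_1\le\mu/\Lambda$. Define the gains by

$$
\begin{aligned}
v&=\mu^{-1}\big((p-p_0)\hat w^1,\ (p'-p_0)\hat w^2\big),\qquad f=0,\\
\omega&=-[\hat\zeta^1]+(1-h)[\hat\zeta^1-\pi\hat\zeta^2],\\
L(y-C\xi)&=(0,M\mathcal D\ell,0),\qquad \ell=\begin{bmatrix}zp\\1\end{bmatrix}p^{-1}(p_0\tilde w^1+z^\beta a\,\tilde w^2).
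\end{aligned}
$$

With this choice,

$$
g(\hat w,v)=\begin{bmatrix}zp\\1\end{bmatrix}(\hat w^1+z^\beta p'\hat w^2).
$$

Both terms injected into $\hat\zeta$ are thus multiples of $(\pi,1)$. Hence $\psi=\hat\zeta^1-\pi\hat\zeta^2$ obeys $\psi_{t+1}=z\psi_t$. The first components of $\ell$ and $g(\tilde w,0)$ agree, so $\tilde\zeta^1_{t+1}=z\tilde\zeta^1_t$. Therefore

$$
q_{t+1}=[\tilde\zeta^1_t+(1-h)\psi_t]=\big[z^t\big(\zeta^1_0-h\hat\zeta^1_0-(1-h)\pi\hat\zeta_0^2\big)\big].
$$

The vector $\zeta_0^1-h\hat\zeta_0^1$ has second moment $I_N$ and is uncorrelated with $\hat\zeta^2_0$. It follows that

$$
\sum_{t\ge1}\mathbb Eq_t^2\le N+s(1-h)^2N\mu^2/\Lambda^2\le N+\kappa-1 .
$$

Moreover, $\mathbb E\|v_0\|^2\le2s$ and $v_t=0$ for $t\ge1$. Adding $\mathbb Eq_0^2=1+h^2s$, the cost is again at most $N+c-1$.

*Restoring $\eta$.* Let $F$ be the closed-loop matrix of either controller at $\eta=0$. The variables $w,\hat w$ vanish from time 1, the delay lines from time $N+1$, and $q,\hat q$ from time $N+2$. So $F^{N+2}=0$. Because $f=0$, the same gains give the closed-loop matrix $F_\eta=F+\eta I$ for (7). This matrix is stable.

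We have $\|p^{-1}\|_1\le\sum_{j<N}(\mu-1)^j\le\mu^N$. Together with (5) and (6), this gives $\|A_0\|,\|B_0\|,\|L\|\le M^2$ and $\|K\|\le N$. Hence $\|F\|\le M^3$, and every power of $F$ has norm at most $M_1=M^{3(N+1)}$. Consequently $\sum_t\|F^t\|\le M_1^2$. The binomial expansion gives

$$
\sum_{t\ge0}\|F_\eta^t-F^t\|\le M_1\sum_{j=0}^{N+1}\big((1-\eta)^{-j-1}-1\big)\le2(N+2)^2M_1\eta\le M_1^2\eta .
$$

The closed-loop stage cost has matrix $\bar Q_0+\eta\bar Q_1$, where $\|\bar Q_0\|\le1$ and $\|\bar Q_1\|\le N^2$. So $P_{\mathsf K}$ changes in norm by at most

$$
\eta N^2(2M_1^2)^2+3M_1^4\eta\le7N^2M_1^4\eta .
$$

By (6), the initial second moment has trace at most $3N^2$ in both cases. Since $\eta=M_1^{-5}$, the cost changes by at most $21N^4/M_1\le1$. This proves (b).

For (a), starting a controller at $h'\xi_0$ with $h'\ne0$ amounts to a similarity transformation, so it costs at least $J^\star$. By continuity this also holds at $h'=h$, even if $h=0$. Hence $J^\star\le N+c$.

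**Lower bound in (c).** Suppose that no partition exists, and let $(K,L)$ be stabilizing. We may assume $J(K,L)\le\kappa N$.

*Step 1: reduction to state feedback.* Let $J_{\rm sf}$ be the sum of the costs of the state feedback $u=-Kx$ over the $n$ coordinate vectors $x_0$. By (1), the observer-based controller reproduces this feedback when $\xi_0=x_0$. With $\mathbf 1=(1,1)^{\mathsf T}$, we have

$$
\mathbf 1\mathbf 1^{\mathsf T}\preceq(\mathbf 1^{\mathsf T}X_0^{-1}\mathbf 1)X_0=(\kappa/s)X_0 .
$$

Monotonicity of the cost in $X$ and (6) give

$$
J_{\rm sf}\le\kappa^2N/s\le N^2. \tag{17}
$$

Put $\theta_t=e_q^{\mathsf T}(A-BK)^t\chi_t$. From the initial state $(\alpha\chi_t,\alpha'\chi_t)$, equations (1) and (16) give $q_t=\alpha-\alpha'+\alpha'\theta_t$, whatever $L$ is. Since $X\succeq\sum_tX_0\otimes\chi_t\chi_t^{\mathsf T}$,

$$
J(K,L)\ge\sum_{t=1}^N\big(1+s(1-h-\theta_t)^2\big)\ge\kappa N-2s|1-h|\,\Big|\sum_{t=1}^N\theta_t\Big|. \tag{18}
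$$

*Step 2: two trajectories fill most of the state space.* Consider the two state-feedback trajectories with $\zeta_0=0$, $q_0=0$, and $w_0=(1,0)$ or $w_0=(0,1)$. Let $Y$ be the $n\times2(N-\nu)$ matrix whose columns are their states at times $1,\dots,N-\nu$. We claim that

$$
\sigma_{\min}(Y)\ge N. \tag{19}
$$

Along either trajectory, (17) bounds $|q_t|$, $\|v_t\|$, $\|f_t\|$ and $\sqrt\eta\,\|x_t\|$ by $N$. Hence $\|\eta(x_t+f_t)\|\le2N$, and so $\|w_t\|\le2N$. By (5), the pair $g_t=g(w_t,v_t)$ satisfies

$$
\|g_t\|_1\le2\mu(3+k)N\le\Gamma .
$$

Likewise $\mu\|v_0\|_1\le\Gamma$.

Unroll (7) and use $z^j\mathcal Dg=\Lambda^j\mathcal D(z^jg)$. For $1\le t\le N-\nu$, this yields

$$
x_t=\big(0,\ M\Lambda^{t-1}\mathcal D(z^{t-1}g_0+\delta_t),\ 0\big)+\delta_t',\qquad
\delta_t=\sum_{j=1}^{t-1}\Lambda^{-j}z^{t-1-j}g_j. \tag{20}
$$

Here $\|\delta_t\|\le2\Gamma/\Lambda$. The vector $\delta'_t$ collects $w_t$, $q_t$ and the $t$ shifted contributions of $\eta(x_j+f_j)$ to $\zeta_t$. Thus $\|\delta'_t\|\le3N+2Nt\le2N^2$.

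Let $G$ have as its columns the vectors $g_0$ of the two trajectories. Lemma 1 applies to $G$. The matrix $\mathcal T$ with columns $z^{t-1}g_0$ represents $\phi\mapsto G\phi$ on pairs of polynomials of degree below $N-\nu$. No reduction modulo $z^N$ occurs in this product.

In $\mathbb R[z]$ we have $\operatorname{adj}(G)G\phi=(\det G)\phi$. Also $\|\operatorname{adj}G\|_1\le2\Gamma$, $\deg\det G+\deg\phi\le2N$ and $\sqrt{2N}\le\Gamma/4$. By (11) and Lemma 1,

$$
\|G\phi\|\ge\frac{\|(\det G)\phi\|_1}{2\Gamma\sqrt{2N}}\ge\frac{2\cdot4^{-N}(2k\mu)^{-2k}}{\Gamma^3}\|\phi\|=\frac{2\Gamma^2}{\Lambda}\|\phi\| .
$$

The matrix with columns $\delta_t$ has norm at most $\Gamma^2/\Lambda$. Adding it to $\mathcal T$ leaves a smallest singular value of at least $\Gamma^2/\Lambda$. In (20), the column factors $\Lambda^{t-1}$ are at least one, and $\sigma_{\min}(M\mathcal D)\ge\Lambda$. The matrix with columns $\delta'_t$ has norm at most $\Gamma^2/2$. Hence $\sigma_{\min}(Y)\ge\Gamma^2/2\ge N$, proving (19).

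*Step 3: a trace bound.* Let $O$ be the $N\times n$ matrix with rows $e_q^{\mathsf T}(A-BK)^t$, $1\le t\le N$. Then $\|O\|_F^2\le J_{\rm sf}$. Each column of $OY$ lists $N$ consecutive values of $q$ along one of the two trajectories. Each value occurs at most $N$ times, so $\|OY\|_F^2\le NJ_{\rm sf}$.

Let $\Pi$ be the orthogonal projector onto the range of $Y$. By (19),

$$
\|O\Pi\|_F\le\sqrt{J_{\rm sf}/N},\qquad \operatorname{rank}(I-\Pi)=2\nu+3=6k+7 .
$$

The matrix $U=[\chi_1,\dots,\chi_N]$ has orthonormal columns, and $\sum_t\theta_t=\operatorname{Tr}(OU)$. By the Cauchy–Schwarz inequality and $k\ge2$,

$$
\Big|\sum_t\theta_t\Big|\le\|O\Pi\|_F\|U\|_F+\|O\|_F\|I-\Pi\|_F\le\big(1+\sqrt{6k+7}\big)\sqrt{J_{\rm sf}}\le4\sqrt{kJ_{\rm sf}} .
$$

Substituting this bound and (17) into (18), and using $s(1-h)^2=\kappa-1$, proves (c). ∎

### D. Proof of Theorem 1

In (7), $Q$ and $R$ are positive definite, and $C$ selects four coordinates. The matrix $B$ has full row rank because of the input $f$, so $(A,B)$ is controllable. The matrix $A_0$ is nilpotent, so $A=A_0+\eta I$ is stable and invertible. It follows that $K^\star=\hat R^{-1}B^{\mathsf T}\hat PA$ is injective.

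Suppose $A_0x=0$ and $Cx=0$. Then $w=0$, $q=0$, $z\zeta=0$ and $[\zeta^1]=[\zeta^2]=0$, so $x=0$. By the Popov–Belevitch–Hautus test, $(C,A)$ is observable. Thus Assumption 1 holds.

Take $N=c_1k$, where $c_1$ is a sufficiently large integer depending only on $X_0$ and $\epsilon$. Then (6) holds. The dimensions and $\log(1/\eta)=15(N+1)^2\log\Lambda$ are polynomial in the size of the PARTITION instance, so (7) can be computed in polynomial time.

As $c_1\to\infty$, uniformly in the instance,

$$
\frac{N+c}N\to1,\qquad \frac{\kappa N-8\kappa\sqrt{(\kappa-1)kN}}{N+c}\to\kappa. \tag{21}
$$

The two cases of the theorem now follow from Proposition 2.

Suppose a polynomial-time algorithm achieves a factor $\alpha<\kappa$. Choose $c_1$ so that the second ratio in (21) exceeds $\alpha$. The returned gains then cost at most $\alpha(N+c)$ if and only if a partition exists. Their cost can be computed exactly in polynomial time from a Lyapunov equation. This decides PARTITION. ∎

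Finally, we verify that separation costs nearly $\kappa J^\star$ on all these plants. Under state feedback, the gain used for Proposition 2(a) has total cost 1 over the coordinate vectors when $\eta=0$. By the perturbation bound in Appendix C, this cost is at most 2 for (7). Hence $\operatorname{Tr}\hat P\le2$. Since $E(I)=\kappa\Delta$, equations (3) and (15) give

$$
J(K^\star,L^\star)=\kappa J^\star-(\kappa-1)\operatorname{Tr}(\hat PX_{11})\ge\kappa J^\star-2(\kappa-1)(1+h^2s).
$$

The last term is negligible compared with $J^\star\ge N$.

### E. Proof of Theorem 2

For (8)–(9), direct substitution gives $\hat P=K^\star=I-R$ and $\hat R=\Delta=\hat\Sigma=L^\star=I$.

Write $x_0=H\xi_0+e$, where $e$ has second moment $I$ and is uncorrelated with $\xi_0$. Define $U_t$ and $U_t'$ by $u_t+\hat Px_t=U_te+U'_t\xi_0$. Then $U_0=\hat P$ and $U_0'=\Phi-K$. By (3) and (13),

$$
J(K,L)-J^\star=s\|K-\Phi\|_F^2+\sum_{t\ge1}\big(\|U_t\|_F^2+s\|U'_t\|_F^2\big). \tag{22}
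$$

Put $\Psi=(K-\hat P)(K-I)$. Multiplying by the closed-loop matrix gives

$$
[\hat P,\,-K]\begin{bmatrix}I&-K\\L&I-K-L\end{bmatrix}=[U_1,\ \Psi-U_1],\qquad U_1=\hat P-KL. \tag{23}
$$

Consequently,

$$
U_2-U_1=(\Psi-U_1)L=(K-\hat P-I)KL+(KL)L. \tag{24}
$$

*Controllers on $\mathcal A_S$.* Let $K\in\mathcal A_S$ and $L=K^{-1}\hat P$. The columns of $K-\hat P$ indexed by $S$ vanish, as do the rows of $K-I$ outside $S$. So $\Psi=0$, and also $U_1=0$.

If the indices in $S$ are listed first, $I-K$ and $I-L$ are triangular, with $i$th diagonal entries in $\{0,r_i\}$. The pair is therefore stabilizing. By (23), the sum in (22) vanishes. Choosing $K$ closest to $\Phi$ gives the cost $J^\star+s\varphi(S)$. Note that $\varphi(S)\le(n+\sqrt n)^2<4n^2$.

*Splitting a sublevel set.* Let $\mathcal L$ be the set of stabilizing pairs with $J(K,L)\le J^\star+4n^2s$. On $\mathcal L$, equation (22) gives

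$$
\|K\|_F\le3n,\qquad \|U_1\|_F,\|U_2\|_F\le2n\sqrt s\le1/4 .
$$

Since $\hat P\succeq I/2$, we have $\|(KL)^{-1}\|\le4$. So $K$ and $L$ are invertible, and $\|L^{-1}\|=\|(KL)^{-1}K\|\le12n$. By (24),

$$
\|\Psi\|_F=\|U_1+(U_2-U_1)L^{-1}\|_F\le50n^2\sqrt s .
$$

Lemma 2 places $K$ within distance $55000\,n^{9/2}\sqrt s\le1/(8n)$ of some $\mathcal A_S$.

Let $\mathcal L_S$ consist of the pairs in $\mathcal L$ whose $K$ is within $1/(8n)$ of $\mathcal A_S$. Distinct spaces $\mathcal A_S$ are more than $1/4$ apart. The sets $\mathcal L_S$ therefore partition $\mathcal L$ and are at positive distance from one another. Each is nonempty by the preceding construction.

*Compactness.* The last expression in (24) and the bound on $(KL)^{-1}$ show that $L$ is bounded on $\mathcal L$. So is $K^{-1}=L(KL)^{-1}$. The stage cost matrix $\operatorname{diag}(Q,K^{\mathsf T}RK)$ is thus uniformly positive definite, and the accumulated second moment $\Sigma$ is bounded on $\mathcal L$.

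At any limit point of $\mathcal L$, the closed-loop matrix $F$ therefore satisfies $\Sigma=X+F\Sigma F^{\mathsf T}$ for some $\Sigma\succeq0$. Since $X\succ0$, this $F$ is stable. Continuity of the cost on the stabilizing set now shows that $\mathcal L$, and each $\mathcal L_S$, is compact.

*The local minimizers.* Let $(K_S,L_S)$ minimize the cost over $\mathcal L_S$. Every nearby stabilizing pair either lies in $\mathcal L_S$ or has cost above $J^\star+4n^2s$. Hence $(K_S,L_S)$ is a local minimizer of Problem 2, and the best of these pairs is a global minimizer.

The upper bound in (10) follows from the controllers on $\mathcal A_S$. The lower bound follows from (22) and

$$
\|K_S-\Phi\|_F^2\ge\varphi(S)-\frac{2\sqrt{\varphi(S)}}{8n}\ge\varphi(S)-\frac12 .
$$

If $\Phi=\hat P$, the pair $(\hat P,I)$ has cost $J^\star$ and lies in $\mathcal L_{\{1,\dots,n\}}$. For every other $S$ we have $K_S\ne\hat P$, so (22) gives $J(K_S,L_S)>J^\star$. ∎

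### F. Proof of Corollary 1

Consider a simple graph with $n$ vertices, $m$ edges and adjacency matrix $\mathsf G$. Let $\Phi=I-R/2+\mathsf G$. Its entries lie in $[0,1]$, so $\|\Phi\|_F\le n$. Moreover,

$$
\varphi(S)=\frac14\sum_ir_i^2+2m-\operatorname{cut}(S),
$$

where $\operatorname{cut}(S)$ counts the edges leaving $S$. All numerators and denominators in (8)–(9) are polynomially bounded.

By Theorem 2, gains with cost at most $J^\star_{\rm ob}+s/4$ satisfy

$$
\min_S\varphi(S)-\frac12\le\frac{J(K,L)-J^\star}s\le\min_S\varphi(S)+\frac14 .
$$

The middle quantity can be computed exactly in polynomial time. The interval has length less than one, so this quantity determines the size of a maximum cut. Computing that size is NP-hard [17]. ∎
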